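\documentclass{article}
\usepackage{latexsym,amssymb,amsmath}

\newcommand{\Appx}{\mathit{Appx}}
\newcommand{\lub}{\mathit{lub}}
\newcommand{\glb}{\mathit{glb}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\leqi}{\leq_p}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\lar}{\leftarrow}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Beyond the ultimate well-founded fixpoint:\\
sharper bounds on stable fixpoints of lattice operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
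Every operator $O$ on a complete lattice has a most precise approximation, whose well-founded fixpoint bounds the ultimate stable fixpoints of $O$. We construct sharper bounds that are also determined by $O$ alone. The first, the {\em core} of $O$, refines the ultimate well-founded fixpoint, the well-founded fixpoints based on flowers, and the lower bound given by safe inductions. The others form a hierarchy $W_\kappa(O)$. Level $\kappa$ is at least as precise as the output of any procedure that makes $\kappa$ evaluations of an approximation and is sound for all operators and approximations. The new bounds may be inconsistent, but only if $O$ has no ultimate stable fixpoint.

For finite propositional normal programs, the bound given by the core is computable in polynomial time with an NP oracle, whereas the weaker flower semantics is PSPACE-hard. Every sound refinement of the ultimate well-founded semantics, including that semantics itself, is $\Delta^P_2$-hard under randomized reductions. A sound bound at least as precise as $W_k$ is computable with an NP oracle in expected time polynomial in $k$ and the size of the program.
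\end{abstract}

\section{INTRODUCTION}

A logic program, a default theory or an autoepistemic theory gives rise to an operator on a complete lattice, and its intended models are among the fixpoints of that operator. Since the operator is usually not monotone, one needs a way to select these fixpoints and to locate them. Approximation theory, developed by Denecker, Marek and Truszczy\'nski \cite{dmt00} from the work of Fitting \cite{fi02}, does both by means of operators on intervals.

In \cite{dmt02}, the same authors proved that every operator $O$ has a most precise, or {\em ultimate}, approximation $U_O$. It has the largest set of exact stable fixpoints, which we denote by $\St(O)$, and its well-founded fixpoint $\WF(U_O)$ is more precise than that of any other approximation, or equal to it. For finite propositional programs they showed that deciding whether $\St(O)$ is nonempty is $\Sigma^P_2$-complete, while the bound $\WF(U_O)$ on $\St(O)$ can be computed in $\Delta^P_2$.

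This bound can be weak, and several refinements are known. Bogaerts, Vennekens and Denecker introduced set-inductions \cite{bvd16} and safe inductions \cite{bvd17}. Vanbesien, Bogaerts and Denecker \cite{vbd25} replaced intervals by more general sets, called flowers. Rasheed and Garg \cite{rg26} split intervals by branch and bound, and so obtain a finer cover of all fixpoints of $O$.

Two questions arise. First, the optimality of $\WF(U_O)$ concerns one fixed way of using an approximation. How much could be learned by evaluating it on other, freely chosen intervals? Second, must a gain in precision increase the complexity?

We approach both questions with one device. Stability of $x$ is a condition on the values of $O$ on whole intervals below $x$. We inspect each interval only at the points selected by a set $B$ of lattice elements, which we call {\em probes}. This gives a set $\St_B(O)\supseteq\St(O)$, and small sets of probes turn out to go a long way.

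Our results are the following.
\begin{enumerate}
\item On every complete lattice, $O$ determines a set of probes whose surviving fixpoints, the {\em core} of $O$, lie in every interval-based and every flower-based well-founded fixpoint, and above the safely defined point (Theorem \ref{core}). The core can be a single point when all of these give no information.
\item Let $W_\kappa(O)$ combine the bounds given by all sets of at most $\kappa$ probes. No procedure that is sound for all operators and approximations can go beyond $W_\kappa(O)$ with $\kappa$ evaluations (Corollary \ref{univ}). The hierarchy is strict at every cardinal.
\item For finite propositional normal programs, the bound given by the core is computable in $\Delta^P_2$, although the flower semantics is PSPACE-hard. We prove a matching lower bound, under randomized reductions, for all sound refinements of $\WF(U_O)$. In that sense the upper bound of \cite{dmt02} for the well-founded fixpoint is tight. Finally, one randomized algorithm with an NP oracle reaches the precision of $W_k$ in expected time polynomial in $k$ and the size of the program (Section \ref{lp}).
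\end{enumerate}
The operator $U_O$ remains the greatest approximation of $O$. What we improve is the bound on $\St(O)$ drawn from it, and the range of methods over which such a bound is guaranteed to prevail.

Some of the ideas have precedents. With the single probe $\bot$, our test is a lattice version of the computations of Liu, Pontelli, Son and Truszczy\'nski \cite{lpst10}. Replacing a universal quantifier by a few instances underlies counterexample-guided QBF solving \cite{jkmc16}. Our sampling argument follows Bshouty et al.\ \cite{bcgkt96} and Cai \cite{cai07}. The lower bound uses the isolation technique of Valiant and Vazirani \cite{vv86}, on which Dunne's analysis of ideal semantics in argumentation \cite{du09} also rests.

\section{PRELIMINARIES}\label{prel}

Throughout, $L$ is a complete lattice, $O$ is an operator on $L$, and $\Fix(O)$ is the set of its fixpoints. The {\em height} of $L$ is the largest number of strict inequalities in a chain, if there is one. We order $L^2$ by setting $(a,b)\leqi(a',b')$ if $a\leq a'$ and $b'\leq b$. A pair $(a,b)$ is {\em consistent} if $a\leq b$, and {\em exact} if $a=b$. The consistent pairs form the set $L^c$, and we identify them with intervals $[a,b]$. For $S\subseteq L$, let
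\[
H(S)=(\glb(S),\lub(S)).
\]
In particular, $H(\emptyset)=(\top,\bot)$.

A {\em partial approximation} of $O$ is a $\leqi$-monotone operator $A=(A^1,A^2)$ on $L^c$ with $A(x,x)=(O(x),O(x))$ for all $x$. These operators form the set $\Appx(O)$. By \cite[Theorem 4.5]{dmt02}, its greatest element is
\[
U_O(a,b)=H(O([a,b])).
\]
By \cite[Corollary 4.6]{dmt02}, $x$ is an {\em ultimate stable fixpoint} of $O$ if and only if $O(x)=x$ and $x$ is the least fixpoint of $U^1_O(\cdot,x)$ on $[\bot,x]$. We call $(c,d)\in L^2$ {\em sound} for $O$ if $(c,d)\leqi H(\St(O))$, that is, if $c\leq x\leq d$ for every such $x$.

A {\em flower} \cite{vbd25} is a convex subset of $L$ that has a least element and contains the $\glb$ and $\lub$ of each of its nonempty chains. Every interval is a flower. A {\em flower approximation} of $O$ is a $\subseteq$-monotone map $A$ on flowers with $O(X)\subseteq A(X)$. The most precise one sends $X$ to the smallest flower containing $O(X)$.

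We describe well-founded fixpoints for intervals and flowers together. Write $\up$ and $\dn$ for upward and downward closure. A flower $X$ equals $\up l\cap D$, where $l=\min X$ and $D=\dn X$. Its {\em stable revision} is $\up l^*\cap D^*$, where
\begin{enumerate}
\item $l^*$ is the least fixpoint of $v\mapsto\min A(\up v\cap D)$ on $D$;
\item $D^*$ is the least fixpoint of $E\mapsto\dn A(\up l\cap E)$ on the downward closed flowers $E$ containing $l$ (for a partial approximation, on the intervals $E=[\bot,b]$ containing $l$).
\end{enumerate}
Both are also least pre-fixpoints. The {\em well-founded fixpoint} $\WF(A)$ is reached from $L$ by iterating stable revision and taking intersections at limits. Every stage $X$ satisfies $A(X)\subseteq X$ \cite{dmt02,vbd25}, and hence $D^*\subseteq D$.

Following \cite{bvd17}, an {\em $O$-induction} from $s$ is a transfinite sequence with $z_0=s$ and $z_\alpha\leq z_{\alpha+1}\leq z_\alpha\vee O(z_\alpha)$ that takes least upper bounds at limits. We call its terms {\em reachable} from $s$. A step from $s$ to $s'$ is {\em safe} if $s'\leq z\vee O(z)$ for all $z$ reachable from $s$. All inductions from $\bot$ that consist of safe steps and admit no further strict safe step end in the same element, the {\em safely defined point} $\safe(O)$.

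\section{PROBES AND THE CORE}

A {\em path to $x$} is a nondecreasing sequence $(v_\alpha)_{\alpha\leq\gamma}$ with $v_0=\bot$ and $v_\gamma=x$ that takes least upper bounds at limits. Let $B\subseteq L$. We call the path a {\em $B$-path} if
\[
v_{\alpha+1}\leq O(v_\alpha\vee(b\wedge x))\qquad\mbox{for all $\alpha<\gamma$ and $b\in B$.}
\]
A fixpoint $x$ of $O$ is {\em $B$-stable} if there is a $B$-path to $x$. We write $\St_B(O)$ for the set of $B$-stable fixpoints.

\begin{proposition}\label{basic}
If $B\subseteq B'$ then $\St_{B'}(O)\subseteq\St_B(O)$. Moreover, $\St_\emptyset(O)=\Fix(O)$ and $\St_L(O)=\St(O)$.
\end{proposition}
Proof: Only the last equality needs an argument. Let $O(x)=x$. As $b$ ranges over $L$, the element $v_\alpha\vee(b\wedge x)$ ranges over $[v_\alpha,x]$. So a path is an $L$-path exactly when $v_{\alpha+1}\leq U^1_O(v_\alpha,x)$ for all $\alpha<\gamma$. By induction, such a path stays below $\lfp(U^1_O(\cdot,x))$, which must then be $x$. Conversely, if this least fixpoint is $x$, the iterates of $U^1_O(\cdot,x)$ from $\bot$ form an $L$-path to $x$. \qed

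Thus $H(\St_B(O))$ is sound whatever the probes are. We now let $O$ choose its own probes. They come in two sequences, both starting at $\bot$ and taking least upper bounds at limits. The first is given by
\[
s_{\alpha+1}=\glb\{z\vee O(z)\colon z\mbox{ is reachable from }s_\alpha\}.
\]
This is the greatest safe step from $s_\alpha$, so the sequence increases to $\safe(O)$. Let $B_s$ be the set of its terms. The second sequence is given by
\begin{align*}
S_\alpha&=\St_{B_s\cup\{c_\beta\colon\beta\leq\alpha\}}(O),\\
Z_\alpha&=\{z\colon c_\alpha\leq z\leq x\mbox{ for some }x\in S_\alpha\},\\
c_{\alpha+1}&=\glb(O(Z_\alpha)).
\end{align*}
The next lower bound is thus computed only from points below surviving fixpoints. It is then used as a probe, which may remove further fixpoints.

\begin{lemma}\label{chain}
The sequence $(c_\alpha)$ is nondecreasing, and $c_\alpha\leq x$ for every $x\in S_\alpha$.
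\end{lemma}
Proof: The sets $S_\alpha$ decrease by Proposition \ref{basic}. Suppose the sequence is nondecreasing up to $\alpha$. For $\beta<\alpha$ we have $Z_\alpha\subseteq Z_\beta$, so $c_{\beta+1}\leq c_{\alpha+1}$. As $c_\alpha=\lub\{c_{\beta+1}\colon\beta<\alpha\}$, we get $c_\alpha\leq c_{\alpha+1}$.

The second claim is also proved by induction. If $x\in S_{\alpha+1}$, then $x\in S_\alpha$ and $c_\alpha\leq x$. Hence $x\in Z_\alpha$ and $c_{\alpha+1}\leq O(x)=x$. The initial and limit cases are immediate. \qed

Let $\delta$ be the first ordinal with $c_{\delta+1}=c_\delta$. We define
\[
B_O=B_s\cup\{c_\alpha\colon\alpha\leq\delta\}\qquad\mbox{and}\qquad\Core(O)=\St_{B_O}(O).
\]
In the rest of this section, $c=c_\delta$ and $Z=Z_\delta$. Then $\Core(O)\subseteq Z$ and $c=\glb(O(Z))$. The key fact is that an invariant flower that starts below $c$ contains the whole core, even though its least element need not be a probe.

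\begin{lemma}\label{inv}
If $Y$ is a flower with $O(Y)\subseteq Y$ and $\min Y\leq c$, then $Z\subseteq Y$.
\end{lemma}
Proof: Let $l=\min Y$ and $x\in\Core(O)$. By convexity, it suffices to show that $c\in Y$ and $x\in Y$.

We first show that $l\vee c_\alpha\in Y$ for all $\alpha\leq\delta$. This holds for $\alpha=0$, and it passes to limits because $Y$ is closed under least upper bounds of nonempty chains. Suppose $\alpha<\delta$ and $z=l\vee c_\alpha\in Y$. We have $c_\alpha\leq z\leq c\leq x$ and $x\in S_\alpha$. So $z\in Z_\alpha$, and $c_{\alpha+1}\leq O(z)$. Since $O(z)\in Y$,
\[
l\leq l\vee c_{\alpha+1}\leq O(z),
\]
and convexity gives $l\vee c_{\alpha+1}\in Y$. For $\alpha=\delta$ we obtain $c\in Y$.

Now let $(v_\alpha)_{\alpha\leq\gamma}$ be a $B_O$-path to $x$. We show that $c\vee v_\alpha\in Y$ for all $\alpha\leq\gamma$. Again only the successor step needs attention. Suppose $z=c\vee v_\alpha\in Y$. Since $z\in Z$, we have $c\leq O(z)$. Since $c\in B_O$ and $c\wedge x=c$, we have $v_{\alpha+1}\leq O(z)$. So $c\vee v_{\alpha+1}$ lies between $c$ and $O(z)$, both of which are in $Y$. For $\alpha=\gamma$ we obtain $x\in Y$. \qed

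\begin{theorem}\label{core}
Let $O$ be an operator on a complete lattice. For every partial approximation and every flower approximation $A$ of $O$,
\[
\St(O)\ \subseteq\ \Core(O)\ \subseteq\ \Fix(O)\cap\WF(A)\cap\up\safe(O).
\]
In particular, $\WF(U_O)\leqi H(\Core(O))\leqi H(\St(O))$.
\end{theorem}
Proof: Proposition \ref{basic} gives $\St(O)\subseteq\Core(O)\subseteq\Fix(O)$. For the remaining inclusions we may assume that the core is nonempty, so that $c\in Z$.

We show that $Z$ is contained in every stage of the construction of $\WF(A)$. This is true of $L$ and is preserved by intersections. Let $X=\up l\cap D$ be a stage containing $Z$, with the notation of Section \ref{prel}. Then $c\in D$ and $Z\subseteq\up c\cap D$. Hence $O(Z)\subseteq A(\up c\cap D)$, and
\[
\min A(\up c\cap D)\leq\glb(O(Z))=c.
\]
So $c$ is a pre-fixpoint of the map defining $l^*$, and $l^*\leq c$. Next, let $Y=\up l\cap D^*$. Since $Y\subseteq X$, we have $A(Y)\subseteq A(X)\subseteq\up l$. By the definition of $D^*$, also $A(Y)\subseteq D^*$. Thus $O(Y)\subseteq A(Y)\subseteq Y$. As $l\leq c$, Lemma \ref{inv} gives $Z\subseteq Y\subseteq D^*$. Altogether, $Z\subseteq\up l^*\cap D^*$.

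Finally, let $x\in\Core(O)$ and let $(v_\beta)$ be a $B_O$-path to $x$. If $s_\alpha\leq x$, the condition imposed by the probe $s_\alpha$ shows that $(s_\alpha\vee v_\beta)_\beta$ is an $O$-induction from $s_\alpha$ to $x$. Therefore $s_{\alpha+1}\leq x\vee O(x)=x$. By induction, $\safe(O)\leq x$. \qed

The gain can be as large as possible. Consider the following operator on the subsets of $\{p,q,r\}$:
\[
O(K)=\begin{cases}
\{p,q,r\}&\mbox{if }K=\emptyset,\\
\emptyset&\mbox{if }\{p,q\}\subseteq K,\\
\{q,r\}&\mbox{if }K=\{q,r\},\\
\{p,r\}&\mbox{otherwise.}
\end{cases}
\]
Since $O$ exchanges $\bot$ and $\top$, we have $\WF(A)=L$ for every partial or flower approximation $A$. Every set is reachable from $\emptyset$, and the three two-element sets are pre-fixpoints with empty intersection, so $\safe(O)=\emptyset$. The fixpoints are $\{p,r\}$ and $\{q,r\}$. Both are minimal and both belong to $S_0$, so $c_1=\{r\}$. As $q\notin O(\{r\})$, this probe eliminates $\{q,r\}$. The core consists of the ultimate stable fixpoint $\{p,r\}$ alone. Thus the second inclusion of Theorem \ref{core} can be strict for all $A$ at once. The core here is also strictly smaller than any cover of all fixpoints, such as those of \cite{rg26}.

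\section{ARBITRARY USES OF APPROXIMATIONS}

We now drop the requirement that approximations be used through stable revision. For a cardinal $\kappa$, finite or infinite, let
\[
W_\kappa(O)=\lub_{\leqi}\{H(\St_B(O))\colon B\subseteq L,\ |B|\leq\kappa\}.
\]
By Proposition \ref{basic}, these pairs are sound, increase with $\kappa$, and equal $H(\St(O))$ for $\kappa\geq|L|$. If $L$ has finite height $h$, then $|B_O|\leq2h+1$, and so $H(\Core(O))\leqi W_{2h+1}(O)$.

To compare $W_\kappa(O)$ with other methods, we determine what partial knowledge of $U_O$ implies about stability. Call an operator $O'$ on $L$ {\em $B$-compatible} with $O$ if
\begin{enumerate}
\item[(a)] $\Fix(O')\subseteq\Fix(O)$;
\item[(b)] $O(z)\leq O'(z)$ for all $z\in L$;
\item[(c)] $U^2_{O'}(a,b)=U^2_O(a,b)$ for all $(a,b)\in L^c$ with $a\in B$.
\end{enumerate}
Such an operator obeys all lower bounds that $U_O$ provides, and all upper bounds that it provides on intervals starting in $B$.

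\begin{theorem}\label{compat}
Let $O$ be an operator on a complete lattice $L$ and let $B\subseteq L$. An element $x$ is an ultimate stable fixpoint of some operator $B$-compatible with $O$ if and only if $O(x)=x$ and there is a path $(v_\alpha)_{\alpha\leq\gamma}$ to $x$ such that
\begin{equation}\label{weak}
v_{\alpha+1}\leq U^2_O(a,v_\alpha\vee a)\qquad\mbox{for all $\alpha<\gamma$ and all $a\in B$ with $a\leq x$.}
\end{equation}
In particular, every $B$-stable fixpoint of $O$ is such an element.
\end{theorem}
Proof: Let $x\in\St(O')$, where $O'$ is $B$-compatible with $O$. By (a), $O(x)=x$. Take an $L$-path to $x$ for the operator $O'$. For $a\in B$ with $a\leq x$, condition (c) gives
\[
v_{\alpha+1}\leq O'(v_\alpha\vee a)\leq U^2_{O'}(a,v_\alpha\vee a)=U^2_O(a,v_\alpha\vee a).
\]

Conversely, suppose that $O(x)=x$ and that a path satisfies (\ref{weak}). For $z<x$, the ordinals $\alpha$ with $v_\alpha\leq z$ form a nonempty set closed under suprema. Let $\alpha(z)<\gamma$ be the largest of them. Define
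\[
O'(z)=\begin{cases}O(z)\vee v_{\alpha(z)+1}&\mbox{if }z<x,\\ O(z)&\mbox{otherwise.}\end{cases}
\]
Condition (b) is clear. Condition (a) holds because $v_{\alpha(z)+1}\not\leq z$ for $z<x$. For (c), let $a\in B$ and $z\in[a,b]$ with $z<x$. Then $a\leq x$ and $v_{\alpha(z)}\vee a\leq z\leq b$, so
\[
v_{\alpha(z)+1}\leq U^2_O(a,v_{\alpha(z)}\vee a)\leq U^2_O(a,b).
\]
Hence $O'$ is bounded by $U^2_O(a,b)$ on all of $[a,b]$, and (c) follows with the help of (b). Lastly, $O'(x)=x$, and $v_{\alpha+1}\leq O'(z)$ for all $\alpha<\gamma$ and $z\in[v_\alpha,x]$. So the path is an $L$-path for $O'$, and $x\in\St(O')$.

The final assertion holds because every $B$-path satisfies (\ref{weak}). \qed

Let $A\in\Appx(O)$ and $Q\subseteq L^c$. We say that $(c,d)\in L^2$ is {\em certified by $A$ on $Q$} if it is sound for every operator $O'$ that satisfies $\Fix(O')\subseteq\Fix(O)$ and has a partial approximation agreeing with $A$ on $Q$.

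To see the scope of this notion, take any procedure that accesses an operator only by evaluating a partial approximation of it. Suppose that its outputs are sound for every operator on $L$ and every partial approximation. The procedure may be adaptive or nondeterministic, and its running time is unrestricted. A run that evaluates $A$ on $Q$ is also a run for any approximation agreeing with $A$ on $Q$, so its output is certified. This remains true if the procedure may use, free of charge, any number of true statements of the form ``$z$ is not a fixpoint''.

\begin{corollary}\label{univ}
Let $O$ be an operator on a complete lattice $L$, and let $Q\subseteq L^c$ with $|Q|\leq\kappa$.
\begin{enumerate}
\item If $(c,d)$ is certified on $Q$ by some $A\in\Appx(O)$, then $(c,d)\leqi W_\kappa(O)$.
\item Let $L$ have finite height $h$. If $(c,d)$ is sound for all $O'$ such that $\Fix(O')\subseteq\Fix(O)$ and $U_{O'}$ agrees with $U_O$ on $Q$, then $(c,d)\leqi W_{(h+1)\kappa}(O)$.
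\end{enumerate}
\end{corollary}
Proof: (1) Let $B$ consist of the first components of the pairs in $Q$, and let $x\in\St_B(O)$. It suffices to show that $c\leq x\leq d$. By Theorem \ref{compat}, $x\in\St(O')$ for some $B$-compatible $O'$. By (b) and (c),
\[
A(q)\leqi U_O(q)\leqi U_{O'}(q)\qquad\mbox{for all }q\in Q.
\]
Set $A'(r)=U_{O'}(r)$ if $r\in L^c$ is exact, and $A'(r)=\lub_{\leqi}\{A(q)\colon q\in Q,\ q\leqi r\}$ otherwise. Then $A'(r)\leqi U_{O'}(r)$ for all $r$. It follows that $A'$ has consistent values and is monotone, so $A'\in\Appx(O')$. For a non-exact $q\in Q$, we have $A'(q)=A(q)$ by the monotonicity of $A$. For an exact $q\in Q$, the pair $A(q)$ is maximal in $L^c$ and therefore equals $U_{O'}(q)=A'(q)$. Thus $(c,d)$ is sound for $O'$, as needed.

(2) For each $(a,b)\in Q$, choose at most $h$ points of $[a,b]$ whose images have greatest lower bound $U^1_O(a,b)$. This is possible because a meet can strictly decrease at most $h$ times. Add these points to the set $B$ of part (1). A $B$-compatible $O'$ agrees with $O$ on $B$, by (c) applied to exact pairs. Together with (b) and (c), this gives $U_{O'}=U_O$ on $Q$. We conclude by Theorem \ref{compat} as before. \qed

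Part (2) covers procedures that rely on being given the ultimate approximation. The index in part (1) cannot be lowered, and no level of the hierarchy is redundant.

\begin{proposition}
For every cardinal $\lambda\geq1$, there is an operator $O$ on a lattice of height $3$ such that $W_\kappa(O)=(\bot,\top)$ for all $\kappa<\lambda$, while $W_\lambda(O)$ is exact and is certified on a set of $\lambda$ pairs.
\end{proposition}
Proof: Between $\bot$ and $\top$, place an element $g$ and chains $u_i<x_i$ for $i<\lambda$, with no other comparabilities. Let $O(\bot)=\top$, $O(\top)=O(u_i)=\bot$, $O(g)=g$ and $O(x_i)=x_i$. Then $g\in\St(O)$. If $u_i\notin B$, then $(\bot,x_i)$ is a $B$-path. If $u_i\in B$, a $B$-path to $x_i$ could never leave $\bot$. So fewer than $\lambda$ probes leave both $g$ and some $x_i$, which gives the bound $(\bot,\top)$. The probes $u_i$ together leave only $g$. In the same way, the values of any approximation on the pairs $(u_i,u_i)$ certify $(g,g)$. \qed

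\section{COMPLEXITY FOR LOGIC PROGRAMMING}\label{lp}

In this section, a program is a finite propositional normal logic program $P$, and $T_P$ is its one-step provability operator on the subsets of its $n$ atoms. An atom is {\em true} in a pair $(I,J)$ if it belongs to $I$, and {\em false} if it does not belong to $J$. Our algorithms apply more generally to operators on the subsets of $n$ atoms that are given by Boolean circuits.

The core can be handled within the complexity bound that \cite{dmt02} gives for the ultimate well-founded model.

\begin{theorem}\label{upper}
Given a program or a circuit for $O$, the set $B_O$ and the pair $H(\Core(O))$ can be computed in deterministic polynomial time with $O(n^2)$ queries to an {\rm NP} oracle.
\end{theorem}

Unless $\mathrm{PSPACE}=\Delta^P_2$, the less precise semantics based on flowers is harder.

\begin{theorem}\label{pspace}
Given a program $P$ and an atom $p$, it is {\rm PSPACE}-hard to decide whether $p$ is absent from every member of $\WF(A)$, where $A$ is the most precise flower approximation of $T_P$. This holds even for programs with an ultimate stable model.
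\end{theorem}

No sound refinement of the ultimate well-founded model is easier than the core, up to randomized reductions.

\begin{theorem}\label{lower}
Let $W$ assign to every program $P$ a pair with
\[
\WF(U_{T_P})\leqi W(P)\leqi H(\St(T_P)).
\]
Deciding whether an atom is true in $W(P)$ is $\Delta^P_2$-hard under randomized polynomial-time many-one reductions with exponentially small error. For the ultimate well-founded model and for $H(\Core(T_P))$, the problem is $\Delta^P_2$-complete under these reductions.
\end{theorem}

The definition of $W_k$ ranges over exponentially many sets of probes. Its precision can nevertheless be reached without searching through them.

\begin{theorem}\label{vegas}
There is a randomized algorithm with an {\rm NP} oracle that, given an integer $k\geq1$ and a program or a circuit for $O$, returns a pair $(I,J)$ with
\[
W_k(O)\leqi(I,J)\leqi H(\St(O)).
\]
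Every output satisfies these inequalities. The expected running time is polynomial in $k$ and the size of the program or circuit.
\end{theorem}

By Corollary \ref{univ}, this single algorithm matches every bound certified by $k$ evaluations, however well they were chosen. For circuits, there is an obstacle to making it deterministic. Recall that a language is in $S^P_2$ if, for a polynomial-time predicate $R_w(\xi,\eta)$ on strings of polynomial length, its members $w$ satisfy $\exists\eta\,\forall\xi\,R_w(\xi,\eta)$ and its nonmembers satisfy $\exists\xi\,\forall\eta\,\neg R_w(\xi,\eta)$. It is known that $\Delta^P_2\subseteq S^P_2\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ \cite{rs98,cai07}.

\begin{proposition}\label{stwo}
If a deterministic polynomial-time algorithm with an {\rm NP} oracle performs the task of Theorem \ref{vegas} for circuits and $k=1$, then $S^P_2=\Delta^P_2$.
\end{proposition}

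The rest of the section contains the proofs.

\medskip\noindent
Proof of Theorem \ref{upper}: After repeated terms are deleted, $O$-inductions and $B$-paths have at most $n$ steps. So reachability and $B$-stability, for an explicitly listed $B$, are in NP. An atom is missing from $s_{i+1}$ exactly when it is missing from $K\cup O(K)$ for some $K$ reachable from $s_i$. It is missing from $c_{i+1}$ exactly when it is missing from $O(K)$ for some $M\in S_i$ and $K\in[c_i,M]$. Given the earlier terms, each of these conditions is one NP query. Both sequences stabilize within $n$ steps. Another $2n$ queries determine which atoms are present in some $B_O$-stable fixpoint and which are absent from one. \qed

\noindent
Proof of Theorem \ref{pspace}: Fix a deterministic polynomial-space machine and an input. In the usual way, write its configurations $C_0,C_1,\ldots$ as strings of a common length at least $2$, in which each symbol is determined by the symbols at the same and adjacent positions one step earlier. Halting configurations repeat, and acceptance is marked by a special symbol in the first position. We regard a configuration as a set of {\em cell atoms} $(i,\sigma)$, meaning that position $i$ holds $\sigma$. Let $p$ be the atom marking acceptance, and let $g$ be a further atom.

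The program has one positive rule for each position and each local transition, with two or three cell atoms in its body. It derives $g$ if all cell atoms are false, and it derives each atom of $C_0$ if all atoms, including $g$, are false. Thus $T_P(\emptyset)=C_0\cup\{g\}$ and $T_P(\{g\})=\{g\}$, so $\{g\}$ is an ultimate stable model. If $K\subseteq C_t\cup\{g\}$ contains a cell atom, then $T_P(K)\subseteq C_{t+1}$, with equality when $C_t\subseteq K$. A single cell atom is mapped to $\emptyset$.

Let $E$ be the downward closure of $\{C_0\cup\{g\},C_1,C_2,\ldots\}$. It is the smallest nonempty downward closed set with $T_P(E)\subseteq E$, and $\emptyset\in T_P(E)$. Consequently, in the stable revision of both $L$ and $E$ we have $l^*=\emptyset$ and $D^*=E$. So $\WF(A)=E$, and $p$ is absent from all its members exactly when the machine does not accept. \qed

\noindent
Proof of Theorem \ref{lower}: Fix a polynomial-time machine with a satisfiability oracle and an input $w$. We may assume that it asks exactly $r$ queries, whatever the answers, and accepts exactly when the last answer is negative. Introduce atoms $t_1,\ldots,t_r$. The {\em correct value} of $t_i$ is true if the $i$th answer is negative, and false otherwise. The Cook--Levin construction gives CNF formulas $\psi_i(t_1,\ldots,t_{i-1},Y)$ such that, under the correct values of $t_1,\ldots,t_{i-1}$, the formula $\psi_i$ is satisfiable exactly when the $i$th answer is positive.

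We use the isolation theorem \cite{vv86} in the following form. Given $Y$, one can draw in polynomial time a CNF formula $\chi(Y,Y')$ such that, for every nonempty set $S$ of assignments to $Y$, with probability $\Omega(1/|Y|)$ exactly one model of $\chi$ restricts to a member of $S$.

For each $i$, form $N$ independent conjunctions $\varphi_{ij}=\psi_i\wedge\chi$, and rename $Y\cup Y'$ in $\varphi_{ij}$ to a fresh set $Y_{ij}$. Let $\varphi^*_{ij}$ be $\varphi_{ij}$ with the correct values substituted for $t_1,\ldots,t_{i-1}$. If the $i$th answer is negative, all $\varphi^*_{ij}$ are unsatisfiable. For a suitable polynomial $N$, the following holds with probability at least $1-2^{-|w|}$: whenever the $i$th answer is positive, some $\varphi^*_{ij}$ has exactly one model. We assume this from now on.

Take fresh atoms $u_{ij}$ and set $E_{ij}=Y_{ij}\cup\{u_{ij}\}$. The program $P$ has the following rules:
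\begin{enumerate}
\item $y\lar y$, for $y\in Y_{ij}$;
\item $e\lar\neg C$, for $e\in E_{ij}$ and each clause $C$ of $\varphi_{ij}$, where $\neg C$ is the conjunction of the complements of the literals of $C$;
\item $t_i\lar u_{i1},\ldots,u_{iN}$.
\end{enumerate}
If $K$ gives the correct values to $t_1,\ldots,t_{i-1}$, then
\begin{equation}\label{block}
T_P(K)\cap E_{ij}=\begin{cases}K\cap Y_{ij}&\mbox{if }K\cap Y_{ij}\models\varphi^*_{ij},\\ E_{ij}&\mbox{otherwise.}\end{cases}
\end{equation}

Write $U=U_{T_P}$ and $(I,J)=\WF(U)$. Then $U(I,J)=(I,J)$. Moreover, $I$ is the least pre-fixpoint of $U^1(\cdot,J)$ below $J$, and $J$ is the least pre-fixpoint of $U^2(I,\cdot)$ above $I$. We show by induction on $i$ that every $K\in[I,J]$ gives $t_i$ its correct value.

If the $i$th answer is negative, (\ref{block}) gives $u_{ij}\in U^1(I,J)=I$ for all $j$, and hence $t_i\in I$. If it is positive, choose $j$ such that $\varphi^*_{ij}$ has a unique model $G\subseteq Y_{ij}$, and let $F=E_{ij}\setminus G$. By (\ref{block}), $G\subseteq U^1(I,J)=I$. So $I\setminus F$ meets $E_{ij}$ in $G$, and (\ref{block}) yields
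\[
U^1(I\setminus F,J)\subseteq U^1(I,J)\cap T_P(I\setminus F)\subseteq I\setminus F.
\]
By the minimality of $I$, it is disjoint from $F$. Now every $K\in[I,J\setminus F]$ meets $E_{ij}$ in $G$, so $U^2(I,J\setminus F)\subseteq J\setminus F$. By the minimality of $J$, it too is disjoint from $F$. In particular $u_{ij}\notin J$, and therefore $t_i\notin U^2(I,J)=J$.

Next we exhibit an ultimate stable model. Let $M_{ij}\subseteq Y_{ij}$ be a minimal model of $\varphi^*_{ij}$ if this formula is satisfiable, and let $M_{ij}=E_{ij}$ otherwise. Let $M$ be the union of the sets $M_{ij}$ and the set of atoms $t_i$ whose correct value is true. By (\ref{block}) and our assumption on the random choices, $T_P(M)=M$. Let $V=\lfp(U^1(\cdot,M))\subseteq M$, and suppose that $V$ agrees with $M$ on $t_1,\ldots,t_{i-1}$. For $K\in[V,M]$, equation (\ref{block}) and the choice of $M_{ij}$ give $M_{ij}\subseteq T_P(K)$. So $M_{ij}\subseteq V$ for all $j$. If $t_i\in M$, all $u_{ij}$ are then in $V$, and so is $t_i$. By induction, $V=M$.

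If the machine accepts, then $t_r\in I$, so $t_r$ is true in $W(P)$. If it rejects, then $t_r\notin M$, so by soundness $t_r$ is not true in $W(P)$. This proves hardness. Membership in $\Delta^P_2$ for the two named semantics follows from \cite[Theorem 5.4]{dmt02} and Theorem \ref{upper}. \qed

For Theorem \ref{vegas} we need a deterministic test that lies between stability and $B$-stability.

\begin{lemma}\label{test}
There is a polynomial-time test that, given a program or a circuit for $O$, a list $B$ of probes and an interpretation $M$, accepts if $M\in\St(O)$ and rejects if $M\notin\St_B(O)$.
\end{lemma}
Proof: Reject if $O(M)\neq M$. Otherwise maintain a family $\mathcal G\subseteq[\emptyset,M]$, initially $\{M\}$. In each round, compute $v_0=\emptyset$ and $v_{i+1}=f(v_i)$ for $i<n$, where
\[
f(v)=\bigcap\{O(K)\colon K\in\mathcal G,\ v\subseteq K\}.
\]
Then add to $\mathcal G$ all sets $v_i\cup(b\cap M)$ with $i<n$ and $b\in B$. Stop when a round reproduces the sequence of the preceding round, and accept if and only if $v_n=M$.

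The map $f$ is a monotone operator on $[\emptyset,M]$, so each sequence is nondecreasing. Enlarging $\mathcal G$ can only decrease $f$, and hence each $v_i$. So there are at most $n^2+2$ rounds. We always have $U^1_O(v,M)\subseteq f(v)$. If $M\in\St(O)$, the iteration of $U^1_O(\cdot,M)$ reaches $M$ within $n$ steps, and thus $v_n=M$. Conversely, in the last round all sets $v_i\cup(b\cap M)$ are already in $\mathcal G$. So if $v_n=M$, the sequence is a $B$-path to $M$. \qed

\noindent
Proof of Theorem \ref{vegas}: We use the theorem of Bellare, Goldreich and Petrank \cite{bgp00}: with an NP oracle, a uniformly distributed input accepted by a given satisfiable circuit can be generated in expected polynomial time.

We treat each of the $2n$ literals $\ell$ separately. We keep a list of sets of probes, initially empty. Let $\mathcal C$ be the set of interpretations that falsify $\ell$ and pass the test of Lemma \ref{test} for every set on the list. Membership in $\mathcal C$ is decidable in polynomial time. We repeat the following round.
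\begin{enumerate}
\item Ask the oracle whether $\mathcal C$ is empty. If it is, {\em assert} $\ell$ and stop.
\item Draw $kn+1$ members of $\mathcal C$ uniformly and independently.
\item Use the oracle to search for a set $B$ with $1\leq|B|\leq k$ whose test rejects all of them. If there is none, stop without asserting $\ell$. Otherwise add one to the list.
\end{enumerate}
The output has $I=\{p\colon p\mbox{ is asserted}\}$ and $J=\{p\colon\neg p\mbox{ is not asserted}\}$.

Ultimate stable fixpoints pass every test, so they satisfy all asserted literals. Hence the output is sound. If $\ell$ holds in $W_k(O)$, there is a set $B$ with $1\leq|B|\leq k$ such that all $B$-stable fixpoints satisfy $\ell$. Its test rejects every member of $\mathcal C$. So the search in step 3 never fails, and the loop can end only by asserting $\ell$. Thus $W_k(O)\leqi(I,J)$.

There are at most $2^{kn}$ candidates for $B$. One whose test rejects at most half of $\mathcal C$ rejects the whole sample with probability at most $2^{-kn-1}$. So, whatever happened earlier, with probability at least $1/2$ a round stops or removes more than half of $\mathcal C$. After at most $n+1$ such removals, $\mathcal C$ is empty. The number of rounds therefore has expectation $O(n)$ and an exponentially decreasing tail. The expected cost of round $j$ is polynomial in $j$, $k$ and the size of the input, which proves the time bound. \qed

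\noindent
Proof of Proposition \ref{stwo}: We adapt the $\Sigma^P_2$-hardness reduction of \cite{dmt02}. View $\xi$ and $\eta$ as subsets of disjoint sets of atoms $X$ and $Y$. Add a copy $x'$ of each $x\in X$, and an atom $e$. Let $O(K)$ contain $x$ exactly when $x'\notin K$, and $x'$ exactly when $x\notin K$. Let it be disjoint from $Y\cup\{e\}$ if $R_w(K\cap X,K\cap Y)$ holds, and contain $Y\cup\{e\}$ otherwise.

Suppose that some $\eta$ satisfies $R_w(\xi,\eta)$ for all $\xi$. A fixpoint containing $e$ contains $Y$. By induction, an $\{\eta\}$-path to it would stay disjoint from $Y\cup\{e\}$, which is impossible. So $e$ is false in $W_1(O)$.

Suppose instead that some $\xi$ satisfies $\neg R_w(\xi,\eta)$ for all $\eta$. Let $\bar\xi=\xi\cup\{x'\colon x\in X\setminus\xi\}$ and $M=\bar\xi\cup Y\cup\{e\}$. Then $O(M)=M$ and $(\emptyset,\bar\xi,M)$ is an $L$-path, so $e$ is false in no sound pair. The status of $e$ in the output therefore decides the language. \qed

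\section{CONCLUSIONS AND DISCUSSION}

Probes give bounds on ultimate stable fixpoints that depend only on the operator and go beyond the ultimate well-founded fixpoint. The core refines the bounds from flowers and safe inductions on all complete lattices. For finite propositional normal programs, it has the complexity of the ultimate well-founded model, up to randomized reductions. The pairs $W_\kappa(O)$ extend the comparison made in \cite{dmt02} from all choices of an approximation to all sound ways of using $\kappa$ of its values.

There are limits to what has been shown. The new bounds concern exact stable fixpoints only. When there are none, the bounds may be inconsistent, so they do not replace the well-founded fixpoint where a three-valued model is always required. The equality of complexities is a statement about the class of all finite propositional normal programs, and does not carry over to the classes for which \cite{dmt02} computes the well-founded model in polynomial time. We have made no formal comparison with the set-inductions of \cite{bvd16}. Finally, Proposition \ref{stwo} concerns circuits, and we do not know whether randomness can be removed from Theorem \ref{vegas} for normal programs.

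\end{document}
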